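\documentclass[10pt]{article}
\usepackage[margin=27mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,parskip}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{auxlemma}{Lemma}
\renewcommand{\theauxlemma}{\Alph{auxlemma}}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\Ma}{\mathcal{N}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\diag}{diag}

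\title{The Cost of Anisotropy in Cheeger Inequalities for\\
Bochner Sheaf Laplacians, Extremal Examples and Hardness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Bochner matrix is a connection Laplacian whose edge weights are positive
definite matrices.
Guadagnuolo, Borgi, Thanou and Li\`o proved three Cheeger inequalities for
this class, losing the powers $3/2$, $2$ and $3$ of the largest condition
number $\kappa$ of a weight, and left their improvement open.
We show that the optimal powers are $1/2$, $1$ and $1$, in every fixed stalk
dimension $d\geq2$.
For partial synchronization the best constant is exactly
$(\kappa+1)/\sqrt{2\kappa}$, and we find in closed form the worst frustration
allowed by a given bound on the first eigenvalue, whenever that frustration
is at most $3/4$.
For full and $O(d)$ synchronization we find the exact leading constants when
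the spectral gap of the graph is small and the eigenvalues are small compared
with it.
We then show that the loss is not peculiar to eigenvalues.
Already for $d=2$ and on expanders, approximating any of the three frustration
constants within a small constant multiple of $\kappa$ is NP-hard for large
$\kappa$, while spectral rounding achieves a factor $O(\kappa)$ there.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

A Cheeger inequality turns a small eigenvalue into a combinatorial object.
For a connection Laplacian the object is an assignment of unit vectors, or of
orthonormal frames, that nearly agrees with the rotations on the edges, and
the inequalities are due to Bandeira, Singer and Spielman~\cite{BSS}.
Guadagnuolo, Borgi, Thanou and Li\`o~\cite{GBTL} carried them to
\emph{Bochner matrices}, which arise as the positive semidefinite term in
their decomposition of a sheaf Laplacian.
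Here the weight of an edge is a $d\times d$ matrix, so that a disagreement
costs more in some directions than in others.

This freedom is invisible in the kernel, which depends on the rotations
alone.
It is very visible in the inequalities of~\cite{GBTL}, which lose the factors
$\kappa^{3/2}$, $\kappa^2$ and $\kappa^3$ when the weights have condition
number at most $\kappa$.
Improving them is posed there as an open problem, and it raises three
questions.
The first is \emph{qualitative}: must the bounds depend on $\kappa$ at all?
The second is \emph{extremal}: if so, what are the best constants, and which
matrices force them?
The third is \emph{computational}: could a stronger relaxation, such as a
semidefinite program, avoid the loss?

We answer the three questions.
Table~\ref{tab:summary} collects the bounds.
In it, $\lambda_1\leq\lambda_2\leq\cdots$ are the eigenvalues of the normalized
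Bochner matrix, $\Lambda_d:=\lambda_1+\dots+\lambda_d$, and $\mu$ is the
spectral gap of the scalar companion graph.

\begin{table}[htbp]
\caption{Upper bounds on the three frustration constants, for $d\geq2$.
In the first row the last entry is the best constant in the inequality.
In the other two it is the best coefficient of $\lambda_1/\mu$, respectively
$\Lambda_d/\mu$, when this quotient and $\mu$ both tend to zero with $\kappa$
and $d$ fixed.}
\label{tab:summary}
\centering\small
\renewcommand{\arraystretch}{2.1}
\begin{tabular}{llll}
\toprule
Problem & Bound of~\cite{GBTL} & Bound proved here & Optimal constant\\
\midrule
Partial, $\eta^*_G$ & $\kappa^{3/2}\sqrt{10\lambda_1}$
 & $\dfrac{\kappa+1}{\sqrt{2\kappa}}\sqrt{\lambda_1}$
 & $\dfrac{\kappa+1}{\sqrt{2\kappa}}$\\
Full, $\eta_G$ & $54\kappa^2\lambda_1/\mu$
 & $\Bigl(1+\dfrac{2\kappa}{\mu}\Bigr)\lambda_1$
 & $\dfrac{1+(d-1)\kappa}{d}$\\
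$O(d)$, $\nu_G$ & $2^{11}\kappa^3d^3\Lambda_d/\mu$
 & $\dfrac{\kappa}{\kappa+d-1}\Bigl(1+\dfrac{4\kappa}{\mu}\Bigr)\Lambda_d$
 & $\dfrac{\kappa^2}{\kappa+d-1}$\\
\bottomrule
\end{tabular}
\end{table}

For \emph{partial synchronization} we obtain more than the constant.
Let $K:=(\kappa+1)^2/(4\kappa)$ be the Kantorovich constant, and set:
\begin{equation}
\label{eq:Phi}
  \Phi_\kappa(\lambda):=1+\sqrt{K\lambda(2-\lambda)}
  -\sqrt{1+(K-1)\lambda(2-\lambda)},\qquad 0\leq\lambda\leq1 .
\end{equation}
If $d\geq2$ and $\Phi_\kappa(\lambda)\leq3/4$, the supremum of $\eta^*_G$ over
Bochner matrices with anisotropy at most $\kappa$ and $\lambda_1\leq\lambda$
is exactly $\Phi_\kappa(\lambda)$ (Corollary~\ref{cor:exact}).
For comparison, $\eta^*_G$ never exceeds $1$.
The upper bound reduces to an extremal problem on one edge, which a
$2\times2$ determinant solves.
The lower bound has to defeat every assignment, including those that escape
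into a cheap direction of the stalk.
We repeat the extremal edge along a chain with geometric weights, and close
the other directions by random reflections.

The \emph{computational} question has a negative answer.
There is an absolute $c_0>0$ such that, for $d=2$ and large $\kappa$, it is
NP-hard to distinguish matrices whose three frustration constants are all at
most $2/(\kappa+1)$ from matrices for which all are at least $c_0$, even when
$\mu\geq1/200$ (Theorem~\ref{thm:hard}).
The reason is that four strongly anisotropic edges can express the
two-valued constraint ``rotate by $120^\circ$ in either direction''.
Unless $\mathrm{P}=\mathrm{NP}$, the best approximation factor on these
expanders is therefore of order $\kappa$, and no efficiently computable lower
bound on $\eta^*_G$ satisfies a square-root Cheeger inequality with constant
$o(\sqrt\kappa)$.

\subsection{Related work}

The bounds of~\cite{GBTL} are the only Cheeger inequalities we know for
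general Bochner matrices.
That paper shows by an example that one of its auxiliary estimates needs a
factor $\sqrt\kappa$; the example concerns a step of the proof, and gives no
lower bound on a frustration constant.
At $\kappa=1$ the bounds of~\cite{BSS} are $\sqrt{10\lambda_1}$,
$44\lambda_1/\mu$ and $1026d^3\Lambda_d/\mu$.
We take two ideas from~\cite{BSS}: the random threshold, which Trevisan used
for Max-Cut~\cite{Trevisan}, and the Poincar\'e inequality applied to the
local norms of an eigenvector.
Related inequalities, for frustration indices of $\ell^1$ type, are proved
in~\cite{LLPP}.

The function $\Phi_1(\lambda)=\sqrt{\lambda(2-\lambda)}$ is familiar from the
strong form of the scalar Cheeger inequality~\cite{Mohar,Chung}.
A path with geometric weights, the radial quotient of a regular tree, is the
classical example behind it, and our chain is an anisotropic version of that
path.
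Hansen~\cite{Hansen} showed that half of the Cheeger inequality fails for
matrix-weighted graphs with semidefinite weights.
His Cheeger constants measure vertex cuts, and differ from the frustration
constants studied here.

Matrix weights also occur in robotics and computer vision, where they have
been observed to weaken the standard semidefinite
relaxations~\cite{HDB,OLMZ}.
On arbitrary graphs synchronization is already hard without anisotropy: its
special case Min-UnCut was recently announced to be NP-hard to approximate
within every constant~\cite{UnCut}.
Expansion removes that difficulty for isotropic weights~\cite{BSS}, as it
does for unique games~\cite{AKKSTV}, and this is why our hardness theorem is
stated on expanders.
The reduction starts from Petrank's theorem~\cite{Petrank} and uses the usual
encoding of three colours by vectors at $120^\circ$~\cite{KMS}.
Its gadget is close in spirit to the folding constraints in Saxe's hardness
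proof for embedding weighted graphs~\cite{Saxe}.

\subsection{Organization of the paper}

Section~\ref{sec:background} gives the definitions and the results we quote.
Section~\ref{sec:partial} treats partial synchronization and introduces the
templates from which the extremal examples are built.
Section~\ref{sec:full} treats full and $O(d)$ synchronization,
Section~\ref{sec:hard} hardness, and Section~\ref{sec:conclusion} lists open
problems.
The longer proofs are in Appendix~\ref{sec:proofs}.

\section{Background}
\label{sec:background}

This section recalls the setting of~\cite{GBTL}, and states the outside
results on which our proofs depend.

\subsection{Bochner matrices}

Let $G=(V,E)$ be a connected simple graph with $n\geq2$ vertices.
We write $\norm\cdot$ for the Euclidean and the operator norm,
$\ip ab_M:=a^\top Mb$, and $\norm X_M^2:=\tr(X^\top MX)$ for a vector or a
matrix $X$.

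\begin{definition}[Bochner matrix]
Each ordered pair of adjacent vertices carries a radial factor
$M_{vu}\succ0$ and an angular factor $W_{vu}\in O(d)$, with
$W_{uv}=W_{vu}^\top$ and $M_{uv}=W_{vu}M_{vu}W_{vu}^\top$.
Let $A$ have blocks $A_{vu}:=M_{vu}W_{vu}^\top$ on edges and zero elsewhere,
and let $D$ be block diagonal with $D_v:=\sum_{u\sim v}M_{vu}$.
The Bochner matrix is $B:=D-A$.
\end{definition}

These are the matrices satisfying hypotheses (H1)--(H3) of~\cite{GBTL}.
For $X\in\R^{nd\times k}$, with blocks $X_v\in\R^{d\times k}$, the
\emph{energy} and the \emph{mass} are sums over unordered edges:
\begin{equation}
\label{eq:forms}
\begin{aligned}
  \En(X)&:=\tr(X^\top BX)=\sum_{vu\in E}\norm{X_v-W_{vu}^\top X_u}^2_{M_{vu}},\\
  \Ma(X)&:=\tr(X^\top DX)=\sum_{vu\in E}
    \bigl(\norm{X_v}^2_{M_{vu}}+\norm{W_{vu}^\top X_u}^2_{M_{vu}}\bigr).
\end{aligned}
\end{equation}
In particular $0\preceq B\preceq2D$.
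The eigenvalues of $D^{-1/2}BD^{-1/2}$ are
$\lambda_1\leq\lambda_2\leq\cdots$, and
$\Lambda_k:=\lambda_1+\dots+\lambda_k$.

The \emph{anisotropy} $\kappa_E$ is the largest condition number of a radial
factor, and throughout $\kappa\geq1$ is an upper bound for it.
The \emph{companion graph} has weights $w^-_{vu}:=\lambda_{\min}(M_{vu})$,
degrees $d^-_v$ and volume $\vol^-:=\sum_vd^-_v$.
The second eigenvalue of its normalized Laplacian is $\mu$.
Thus every map $f$ from $V$ to a Euclidean space, with $d^-$-weighted mean
$\bar f$, satisfies:
\begin{equation}
\label{eq:poincare}
  \sum_vd^-_v\norm{f_v-\bar f}^2\leq\frac1\mu\sum_{vu\in E}w^-_{vu}\norm{f_v-f_u}^2 .
\end{equation}
We use the constants:
\begin{equation}
  \alpha:=\frac{1+(d-1)\kappa}{d},\qquad \theta:=\frac{\kappa}{\kappa+d-1}.
\end{equation}
Each radial factor has $\tr M\leq d\alpha\lambda_{\min}(M)$ and
$\lambda_{\max}(M)\leq\theta\tr M$.
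Summing over the edges at a vertex gives:
\begin{equation}
\label{eq:degrees}
  d^-_vI\preceq D_v\preceq\kappa d^-_vI,\qquad
  \lambda_{\min}(D_v)\leq\alpha d^-_v,\qquad
  \lambda_{\max}(D_v)\leq\theta\tr D_v .
\end{equation}

\subsection{Frustration constants}

\begin{definition}[Frustration constants~\cite{BSS,GBTL}]
The constants $\eta^*_G$, $\eta_G$ and $\nu_G$ are the minima of $\En/\Ma$
over, respectively, the partial assignments $x:V\to\Sp^{d-1}\cup\{0\}$ with
$x\neq0$, the full assignments $x:V\to\Sp^{d-1}$, and the group potentials
$g:V\to O(d)$.
\end{definition}

We write $\eta(x)$ and $\nu(g)$ for the quotient.
Every group potential has mass $\sum_v\tr D_v$.
Its columns are full assignments, and $\nu(g)$ is a weighted mean of their
quotients, so:
\begin{equation}
\label{eq:order}
  \lambda_1\leq\eta^*_G\leq\eta_G\leq\nu_G .
\end{equation}
An assignment supported on one vertex shows that $\eta^*_G\leq1$.

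\subsection{Results from the literature}

For matrices $X,Y$ of the same size, the inequalities of Araki and
Yamagami~\cite{AY} and of Mirsky~\cite{Mirsky} are, in this order:
\begin{equation}
\label{eq:lipschitz}
  \norm{(X^\top X)^{1/2}-(Y^\top Y)^{1/2}}_F^2\leq2\norm{X-Y}_F^2,
  \qquad
  \norm{\sigma(X)-\sigma(Y)}\leq\norm{X-Y}_F,
\end{equation}
where $\sigma$ lists the singular values in decreasing order.
For a single column the factor $2$ can be dropped, by the triangle
inequality.

\begin{theorem}[Gap $3$-colouring~\cite{Petrank}]
\label{thm:petrank}
There is $\varepsilon_0\in(0,1)$ for which it is NP-hard to distinguish
$3$-colourable graphs from graphs in which every $3$-colouring leaves at
least a fraction $\varepsilon_0$ of the edges monochromatic.
\end{theorem}

\section{Partial Synchronization}
\label{sec:partial}

Thresholding an eigenvector cuts an edge when the two endpoints have
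different Euclidean lengths.
We first find how different these lengths can be at a given energy.
The answer yields the upper bound, and its equality case yields the examples.

\subsection{The problem on one edge}

For $\rho\in[0,1]$ set:
\begin{equation}
\label{eq:psi}
  s_1:=\sqrt{K(1-\rho^2)},\qquad s_2:=\sqrt{K-(K-1)\rho^2},\qquad
  \psi(\rho):=s_2-s_1=\frac{\rho^2}{s_1+s_2},
\end{equation}
so that $\Phi_\kappa(\lambda)=1-\psi(1-\lambda)$.
The sum $s_1+s_2$ is positive, concave and nonincreasing in $\rho$.
Hence $\psi$ is a product of two nonnegative, nondecreasing convex functions,
and is itself convex and increasing, from $\psi(0)=0$ to $\psi(1)=1$.

\begin{lemma}[One edge]
\label{lem:edge}
(a) Let $M\succ0$ have condition number at most $\kappa$, and let $a,b$ be
nonzero vectors satisfying, for some $\rho>0$:
\begin{equation}
\label{eq:rho}
  2\ip ab_M=\rho\,\bigl(\norm a_M^2+\norm b_M^2\bigr).
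\end{equation}
Then $\rho\norm b/\norm a\geq\psi(\rho)$.

(b) For every $\rho\in(0,1)$, equality holds for $M=\diag(\kappa,1)$ and some
$a,b\in\R^2$ satisfying~\eqref{eq:rho} and $a_1^2+b_1^2\leq a_2^2+b_2^2$.
\end{lemma}

\begin{proof}
If $\rho=1$ then $a=b$ and (a) holds.
Let $\rho<1$, and put $\tau:=\psi(\rho)/\rho$ and
$\omega:=\sqrt{\kappa(1-\rho^2)}$.
By~\eqref{eq:psi}:
\begin{equation}
\label{eq:tau}
  \rho\,(\tau^{-1}-\tau)=2s_1=\omega\,(1+\kappa^{-1}),
\end{equation}
and in particular $\tau<1$.
Using~\eqref{eq:tau} to expand the determinant, we find:
\begin{equation}
  H_m:=\begin{pmatrix}m\rho-\omega\tau&-m\\-m&m\rho+\omega/\tau\end{pmatrix},
  \qquad
  \det H_m=(1-\rho^2)(m-1)(\kappa-m).
\end{equation}
The lower right entry is positive, so $H_m\succeq0$ for $1\leq m\leq\kappa$.

(a) Rescale and diagonalize $M$, so that its eigenvalues $m_j$ lie in
$[1,\kappa]$.
Evaluating $H_{m_j}$ at $(a_j,b_j)$ and summing over $j$:
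\begin{equation}
\label{eq:sumH}
  \rho\bigl(\norm a_M^2+\norm b_M^2\bigr)-2\ip ab_M
  +\omega\bigl(\tau^{-1}\norm b^2-\tau\norm a^2\bigr)\geq0 .
\end{equation}
With~\eqref{eq:rho} this is $\norm b\geq\tau\norm a$.

(b) Take $m_1=\kappa$ and $m_2=1$, so that both $H_{m_j}$ are singular.
By the second row, their kernels are spanned by vectors $(a_j,b_j)$ with
positive entries, which we normalize by $a_jb_j=1$.
The two rows then give:
\begin{equation}
  a_j^2=\rho+\frac{\omega}{\tau m_j},\qquad b_j^2=\rho-\frac{\omega\tau}{m_j}.
\end{equation}
Therefore
$\tau^{-1}\norm b^2-\tau\norm a^2=2\rho(\tau^{-1}-\tau)-2\omega(1+\kappa^{-1})=0$.
Since~\eqref{eq:sumH} is an equality for these vectors, \eqref{eq:rho}
follows.
Finally $a_j^2+b_j^2=2\rho+\omega(\tau^{-1}-\tau)/m_j$ decreases with $m_j$.
\end{proof}

\subsection{The upper bound}

Let $x$ minimize $\eta$ over all nonzero vectors, scaled so that
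$\max_v\norm{x_v}=1$.
For $t\in[0,1)$ let $x^{>t}_v:=x_v/\norm{x_v}$ if $\norm{x_v}^2>t$, and
$x^{>t}_v:=0$ otherwise.
This is the rounding of~\cite{BSS,GBTL}; only its analysis changes.

\begin{theorem}[Partial synchronization]
\label{thm:partial}
Every Bochner matrix with $\kappa_E\leq\kappa$ satisfies:
\begin{equation}
  \eta^*_G\leq\sqrt{2K\lambda_1}=\frac{\kappa+1}{\sqrt{2\kappa}}\sqrt{\lambda_1}.
\end{equation}
If $\Phi_\kappa(\lambda_1)\leq3/4$, then moreover
$\eta^*_G\leq\Phi_\kappa(\lambda_1)$.
The best of the assignments $x^{>t}$ meets these bounds.
\end{theorem}

\begin{proof}
Let $t$ be uniform in $[0,1)$.
A vertex survives with probability $\norm{x_v}^2$, so
$\E\,\Ma(x^{>t})=\Ma(x)$.
Discard the edges on which $x$ vanishes at both ends.
On any other edge $e=vu$, write $\{a,b\}=\{x_v,W_{vu}^\top x_u\}$ with
$\norm a\geq\norm b$, and $M=M_{vu}$.
Let $N_e:=\norm a_M^2+\norm b_M^2$, and define $\rho_e\in[-1,1]$
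by~\eqref{eq:rho}.
By~\eqref{eq:forms}, the numbers $\pi_e:=N_e/\Ma(x)$ sum to $1$, and
$\sum_e\pi_e\rho_e=1-\lambda_1$.

Both ends of $e$ survive with probability $\norm b^2$.
Expanding the square, the expected energy of $x^{>t}$ on $e$ is therefore
$N_e(1-\rho_e\norm b/\norm a)$.
Extend $\psi$ by $\psi(\rho):=\rho$ on $[-1,0]$.
Then $\rho_e\norm b/\norm a\geq\psi(\rho_e)$, by Lemma~\ref{lem:edge} if
$\rho_e>0$ and by $\norm b\leq\norm a$ otherwise.
Some threshold thus satisfies:
\begin{equation}
\label{eq:average}
  \eta(x^{>t})\leq\frac{\E\,\En(x^{>t})}{\E\,\Ma(x^{>t})}
  \leq\sum_e\pi_e\bigl(1-\psi(\rho_e)\bigr).
\end{equation}

We have $1-\psi(\rho)\leq\sqrt{2K(1-\rho)}$ on $[-1,1]$: for $\rho\geq0$
because $s_2\geq1$, and for $\rho<0$ because $1-\rho\leq2$.
Concavity of the square root gives the first bound.

For the second we may assume $\lambda_1>0$.
Then $\rho_0:=1-\lambda_1$ lies in $(0,1)$, and $\psi(\rho_0)\geq1/4$.
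Differentiating~\eqref{eq:psi} gives
$\psi'/\psi=\rho^{-1}\bigl(1+K/(s_1s_2)\bigr)$ on $(0,1)$.
Since $s_2\leq\sqrt K$:
\begin{equation}
  (1+\rho)\frac{\psi'(\rho)}{\psi(\rho)}
  \geq\Bigl(1+\frac1\rho\Bigr)\Bigl(1+\frac1{\sqrt{1-\rho^2}}\Bigr)
  \geq3+\frac1{\rho\sqrt{1-\rho^2}}\geq5 .
\end{equation}
Let $\ell$ be the tangent to $\psi$ at $\rho_0$.
By convexity $\ell\leq\psi$ on $[0,1]$.
Also $\ell(-1)\leq-4\psi(\rho_0)\leq-1$ and $\ell(0)\leq0$, so
$\ell\leq\psi$ on $[-1,0]$ as well.
The right side of~\eqref{eq:average} is then at most
$1-\ell(\rho_0)=\Phi_\kappa(\lambda_1)$.
\end{proof}

\subsection{Templates}

Our examples are easiest to describe with parallel edges and loops, which a
Bochner matrix does not have.
We remove them by replacing each vertex with a large cloud.

\begin{definition}[Template]
A template $\T$ is a finite connected multigraph on a set $\mathcal I$ of at
least two vertices, with loops allowed, in which each edge $f$ has an
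orientation, a factor $M_f\succ0$ and a factor $W_f\in O(d)$.
The sums~\eqref{eq:forms} define symmetric matrices $B_\T$ and
$D_\T=\diag(D_i)_{i\in\mathcal I}$, and we set $A_\T:=D_\T-B_\T$.
The eigenvalues $\lambda_k(\T)$ and the gap $\mu(\T)$ are defined as before, a
loop counting twice in the degree.
\end{definition}

Let $P\succ0$ be diagonal and let $\Pi$ be a diagonal projection.
The \emph{loop pair} $(P,\Pi)$ at $i$ consists of two loops with radial factor
$P/4$ and angular factors $I$ and $2\Pi-I$.
It adds $P$ to $D_i$, $P\Pi$ to $(A_\T)_{ii}$, and $\lambda_{\min}(P)$ to the
companion degree.

\begin{lemma}[Realization on simple graphs]
\label{lem:realize}
Let the radial factors of $\T$ have condition number at most $\kappa$.
There are Bochner matrices on $\mathcal I\times\{1,\dots,N\}$, with
$\kappa_E\leq\kappa$, such that as $N\to\infty$:
\begin{enumerate}
\item[(i)] $\lambda_k\to\min(\lambda_k(\T),1)$ for $k\leq d$, and
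$\mu\to\min(\mu(\T),1)$;
\item[(ii)] uniformly over $X\neq0$, with cloud means
$\bar X_i:=\frac1N\sum_pX_{i,p}$:
\begin{equation}
\label{eq:cloud}
  \frac{\En(X)}{\Ma(X)}
  =1-\frac{\tr(\bar X^\top A_\T\bar X)}{\frac1N\sum_{i,p}\norm{X_{i,p}}^2_{D_i}}+o(1).
\end{equation}
\end{enumerate}
\end{lemma}
Proof in Appendix~\ref{sec:proofs}.

\subsection{The extremal chain}

\begin{theorem}[Lower bound]
\label{thm:chain}
For all $d\geq2$, $\kappa\geq1$, $\lambda\in(0,1)$ and $\varepsilon>0$ there is
a Bochner matrix of stalk dimension $d$ with:
\begin{equation}
  \kappa_E\leq\kappa,\qquad\lambda_1\leq\lambda,\qquad
  \eta^*_G\geq\Phi_\kappa(\lambda)-\varepsilon .
\end{equation}
\end{theorem}

\begin{proof}
Choose $\rho\in(1-\lambda,1)$ with
$1-\psi(\rho)>\Phi_\kappa(\lambda)-\varepsilon$, and put
$\tau:=\psi(\rho)/\rho$.
Take $a,b$ from Lemma~\ref{lem:edge}(b), rescaled so that $\norm b=1$ and
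$\norm a=1/\tau$.
Place them in the first coordinate plane of $\R^d$, and let
$M:=\diag(\kappa,1,\kappa,\dots,\kappa)$.
Let $O_a,O_b$ be the rotations of that plane with $O_ae_1=\tau a$ and
$O_be_1=b$, and let $J:=\diag(1,-1,\dots,-1)$.

\emph{The template.}
The vertices are $0,\dots,L$.
Join $i$ to $i+1$ by four edges, whose energies are:
\begin{equation}
  \tfrac14\tau^{2i}\,\norm{O_bSx_i-O_aS'x_{i+1}}_M^2,\qquad S,S'\in\{I,J\}.
\end{equation}
Their radial factors are multiples of orthogonal conjugates of $M$.
Let $P_b$ and $P_a$ be the diagonal parts of $O_b^\top MO_b$ and
$\tau^{-2}O_a^\top MO_a$; both have condition number at most $\kappa$.
The four edges contribute $\tau^{2i}P_b$ to $D_i$ and $\tau^{2i+2}P_a$ to
$D_{i+1}$, because conjugation by $J$ reverses the only off-diagonal entries.
Add the loop pairs $(P_a,0)$ at $0$ and $(\tau^{2L}P_b,0)$ at $L$.

Put $P:=P_a+P_b$ and $\Gamma_j:=a_j^2+b_j^2$.
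The diagonal entries of $P$ are:
\begin{equation}
  P_{11}=\kappa\Gamma_1+\Gamma_2=\norm a_M^2+\norm b_M^2,\qquad
  P_{22}=\Gamma_1+\kappa\Gamma_2,\qquad
  P_{jj}=\kappa(\Gamma_1+\Gamma_2)\quad(j\geq3).
\end{equation}
Since $\Gamma_1\leq\Gamma_2$, the first is the smallest.
Using $(I+J)/2=e_1e_1^\top$ and~\eqref{eq:rho}, we obtain:
\begin{equation}
\label{eq:chain}
  D_i=\tau^{2i}P\succeq\tau^{2i}P_{11}I,\qquad
  (A_\T)_{i,i+1}=\tfrac12\rho\,\tau^{2i+1}P_{11}\,e_1e_1^\top,\qquad
  (A_\T)_{ii}=0 .
\end{equation}

\emph{The eigenvalue.}
The vector $x_i=\tau^{-i}e_1$ has quotient $1-\rho L/(L+1)$.
Fix $L$ so large that this is less than $\lambda$.
By Lemma~\ref{lem:realize}(i), the realizations of $\T$ have
$\lambda_1\leq\lambda$ for large $N$.

\emph{The frustration.}
Let $x$ be any partial assignment on a realization, and let $q_i$ be the
fraction of cloud $i$ on which it is nonzero.
Then $\norm{\bar x_i}\leq q_i\leq1$, and~\eqref{eq:chain} gives:
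\begin{equation}
  \bar x^\top A_\T\bar x\leq\rho\tau P_{11}\sum_i\tau^{2i}q_i,
  \qquad
  \frac1N\sum_{i,p}\norm{x_{i,p}}^2_{D_i}\geq P_{11}\sum_i\tau^{2i}q_i .
\end{equation}
By~\eqref{eq:cloud}, $\eta^*_G\geq1-\rho\tau-o(1)=1-\psi(\rho)-o(1)$.
Taking $N$ large concludes the proof.
\end{proof}

\begin{corollary}[The extremal function]
\label{cor:exact}
Fix $d\geq2$ and $\kappa\geq1$.
For $\lambda\in(0,1)$ let $F(\lambda)$ be the supremum of $\eta^*_G$ over
Bochner matrices of stalk dimension $d$ with $\kappa_E\leq\kappa$ and
$\lambda_1\leq\lambda$.
Then $F(\lambda)=\Phi_\kappa(\lambda)$ whenever either side is at most $3/4$.
The constant $\sqrt{2K}$ in Theorem~\ref{thm:partial} cannot be lowered, and
for every $\lambda\in(0,1)$:
\begin{equation}
  \tfrac14\min\bigl(1,\sqrt{\kappa\lambda}\bigr)\leq F(\lambda)
  \leq\min\bigl(1,\sqrt{2\kappa\lambda}\bigr).
\end{equation}
\end{corollary}

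\begin{proof}
The first claim combines the two theorems with the monotonicity of
$\Phi_\kappa$.
The second holds because $\Phi_\kappa(\lambda)/\sqrt\lambda\to\sqrt{2K}$ as
$\lambda\to0$.
For the third, note that $\kappa/4\leq K\leq\kappa$.
With $z:=\sqrt{K\lambda(2-\lambda)}\geq\frac12\sqrt{\kappa\lambda}$, we have
$\Phi_\kappa(\lambda)\geq1+z-\sqrt{1+z^2}\geq(2-\sqrt2)\min(1,z)$, the middle
expression being concave and increasing in $z$.
\end{proof}

\section{Full and \texorpdfstring{$O(d)$}{O(d)} Synchronization}
\label{sec:full}

When no vertex may abstain, the gap $\mu$ enters the bounds.
We give inequalities valid for all parameters, then examples, and finally the
leading constants on which the two sides agree.
Throughout this section $d\geq2$.

\begin{theorem}[Polar rounding]
\label{thm:full}
Every Bochner matrix with $\kappa_E\leq\kappa$ satisfies:
\begin{equation}
  \eta_G\leq\Bigl(1+\frac{2\kappa}\mu\Bigr)\lambda_1,\qquad
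  \nu_G\leq\theta\Bigl(1+\frac{4\kappa}\mu\Bigr)\Lambda_d .
\end{equation}
Both bounds are met by taking, at each vertex, the polar factor of the lowest
eigenvectors.
If the eigenvectors are computed with $d^-_vI$ in place of $D_v$, the
resulting group potential has $\nu(g)\leq(1+4\kappa/\mu)\,\nu_G$.
\end{theorem}
Proof in Appendix~\ref{sec:proofs}.

The examples attach a small frustrated cloud to a large balanced one.

\begin{proposition}[Two clouds]
\label{prop:clouds}
Fix $\kappa\geq1$ and $\mu_0\in(0,1)$.
There are two sequences of Bochner matrices with $\kappa_E\leq\kappa$ and
$\mu\to\mu_0$, along which, respectively:
\begin{align}
  0<\lambda_1\to0,&\qquad
  \liminf\frac{\eta_G}{\lambda_1}\geq1+\alpha\,\frac{1-\mu_0}{\mu_0};\\
  0<\Lambda_d\to0,&\qquad
  \liminf\frac{\nu_G}{\Lambda_d}\geq\theta\Bigl(1+\kappa\,\frac{1-\mu_0}{\mu_0}\Bigr).
\end{align}
\end{proposition}

\begin{proof}
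Put $c:=\mu_0/(1-\mu_0)$ and let $T$ be large.
Both templates have vertices $0$ and $1$, joined by an edge with $M=cI$ and
$W=I$.
Their loops will give companion degrees $T+c$ and $1+c$, so that
$\mu(\T)=c/(T+c)+\mu_0$.

\emph{Full synchronization.}
Put the loop pair $(TI,I)$ at $0$.
At $1$ put the $d$ loop pairs
$\bigl(\frac1d(\kappa I-(\kappa-1)e_je_j^\top),0\bigr)$, which add $\alpha I$
to the degree.
The energy of the template is $c\norm{x_0-x_1}^2+\alpha\norm{x_1}^2$, and the
choice $x_1=cx_0/(c+\alpha)$ bounds $\lambda_1(\T)$.
For a full assignment on a realization, the denominator in~\eqref{eq:cloud}
is $T+\alpha+2c$ and the numerator is at most $T+2c$.
Hence:
\begin{equation}
  0<\lambda_1(\T)\leq\frac{c\alpha}{(c+\alpha)T},\qquad
  \eta_G\geq\frac{\alpha}{T+\alpha+2c}-o(1).
\end{equation}

\emph{$O(d)$ synchronization.}
Let $P:=\diag(\kappa,1,\dots,1)$.
Put the loop pairs $(TP,I)$ at $0$ and $(P,I-e_1e_1^\top)$ at $1$.
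The energy is $c\norm{x_0-x_1}^2+\kappa\ip{x_1}{e_1}^2$, and the eigenvalue
problem splits over the coordinates.
The last $d-1$ give one zero eigenvalue each, and in the first we test
$x_1=cx_0/(c+\kappa)$.
For a group potential, the denominator in~\eqref{eq:cloud} is
$(T+1)\tr P+2cd$.
The rows of its cloud means have length at most $1$, so the numerator is at
most $T\tr P+(\tr P-\kappa)+2cd$.
Hence:
\begin{equation}
  0<\Lambda_d(\T)\leq\frac{c}{(c+\kappa)T},\qquad
  \nu_G\geq\frac{\kappa}{(T+1)(\kappa+d-1)+2cd}-o(1).
\end{equation}
In both cases let $T\to\infty$, choosing $N$ sufficiently large for each $T$.
\end{proof}

Since $\alpha\geq\kappa/2$, both inequalities of Theorem~\ref{thm:full} are
within a factor $8$ of optimal for every $\kappa$, every $d\geq2$ and every
limiting gap $\mu_0\leq1/2$.
A randomized rounding removes even this factor when the gap and the
frustration are small.

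\begin{theorem}[Leading constants]
\label{thm:leading}
Fix $\kappa\geq1$ and $d\geq2$.
For every $\varepsilon>0$ there is $\delta>0$ such that every Bochner matrix
with $\kappa_E\leq\kappa$ and $\mu\leq\delta$ satisfies:
\begin{equation}
  \eta_G\leq(\alpha+\varepsilon)\frac{\lambda_1}\mu
  \quad\text{if }\lambda_1\leq\delta\mu,
  \qquad\quad
  \nu_G\leq(\kappa\theta+\varepsilon)\frac{\Lambda_d}\mu
  \quad\text{if }\Lambda_d\leq\delta\mu .
\end{equation}
Neither $\alpha$ nor $\kappa\theta$ can be replaced by a smaller number.
\end{theorem}
Proof in Appendix~\ref{sec:proofs}.

\section{Hardness of Anisotropic Synchronization}
\label{sec:hard}

So far we have compared frustration with eigenvalues.
We now turn to arbitrary polynomial-time methods, in the plane $d=2$.
As $\kappa$ grows, an edge enforces one linear equation in place of two.
Together with the length constraints, four such equations leave exactly two
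choices for a unit vector in terms of its neighbour.
Let $n_\pm:=(1/2,\pm\sqrt3/2)$.

\begin{lemma}[A two-valued constraint]
\label{lem:gadget}
Let $x,x',y_1,y_2\in\Sp^1\cup\{0\}$ satisfy:
\begin{equation}
\label{eq:gadget}
  \ip x{e_j}=\ip{y_j}{n_+},\qquad\ip{x'}{e_j}=\ip{y_j}{n_-},\qquad j=1,2 .
\end{equation}
Then either all four vectors vanish, or all are unit vectors and
$\ip x{x'}=-1/2$.
\end{lemma}

\begin{proof}
For $y\in\R^2$, the numbers $p_\pm:=\ip y{n_\pm}$ satisfy
$p_+^2+p_+p_-+p_-^2=\frac34\norm y^2$.
Adding this identity for $y_1$ and $y_2$:
\begin{equation}
  \norm x^2+\ip x{x'}+\norm{x'}^2
  =\tfrac34\bigl(\norm{y_1}^2+\norm{y_2}^2\bigr)\in\{0,\tfrac34,\tfrac32\}.
\end{equation}
The left side is $0$ if $x=x'=0$.
It is $1$ if exactly one of them vanishes, which is impossible.
If neither vanishes it is at least $1$, and so equals $3/2$.
\end{proof}

\begin{theorem}[Hardness on expanders]
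\label{thm:hard}
There is an absolute constant $c_0>0$ with the following property.
For every rational $\kappa\geq1$ with $2/(\kappa+1)<c_0$, it is NP-hard to
distinguish between:
\begin{equation}
  \nu_G\leq\frac2{\kappa+1}\qquad\text{and}\qquad\eta^*_G\geq c_0 ,
\end{equation}
for Bochner matrices with $d=2$, entries in $\mathbb Q(\sqrt3)$, gap
$\mu\geq1/200$, and all radial factors of spectrum $\{1,1/\kappa\}$.
\end{theorem}
Proof in Appendix~\ref{sec:proofs}.

\begin{corollary}[Limits of efficient relaxations]
\label{cor:hard}
Assume $\mathrm P\neq\mathrm{NP}$, and consider the matrices of
Theorem~\ref{thm:hard}.
\begin{enumerate}
\item[(a)] None of $\eta^*_G$, $\eta_G$, $\nu_G$ can be approximated in
polynomial time within a factor smaller than $c_0(\kappa+1)/2$.
Spectral rounding approximates each of them within $1+800\kappa$.
\item[(b)] If a polynomial-time computable quantity $\ell(B)$ satisfies
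$\ell(B)\leq\eta^*_G\leq C\sqrt{\ell(B)}$ on these matrices, then
$C\geq c_0\sqrt{(\kappa+1)/2}$.
\end{enumerate}
\end{corollary}

\begin{proof}
By~\eqref{eq:order}, all three constants are at most $2/(\kappa+1)$ in the
first case of the theorem and at least $c_0$ in the second.
This gives the lower bound in (a), and the upper bound is
Theorem~\ref{thm:full} with~\eqref{eq:order}.
In (b), the two cases give $\ell\leq2/(\kappa+1)$ and $\ell\geq c_0^2/C^2$,
and these ranges must overlap.
\end{proof}

\begin{remark}[The choice of companion graph]
In these instances all radial factors have the same spectrum.
Defining the companion graph by the trace or by the largest eigenvalue would
leave $\mu$ unchanged, so the linear loss does not come from the use of
$\lambda_{\min}$.
\end{remark}

\section{Conclusion and Open Problems}
\label{sec:conclusion}

For fixed $d\geq2$, the anisotropy factors of~\cite{GBTL} can be lowered to
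$\sqrt\kappa$, $\kappa$ and $\kappa$, and no further.
In the partial problem the exact cost is expressed by the Kantorovich
constant.
On expanders and for $d=2$, the order $\kappa$ is also the threshold of
polynomial-time approximation, unless $\mathrm P=\mathrm{NP}$.

Three questions are left open.
When $\Phi_\kappa(\lambda)>3/4$ we have not determined $F(\lambda)$ exactly;
there the edges with $\rho_e<0$ start to affect~\eqref{eq:average}.
For the full and $O(d)$ problems, the exact constants are unknown outside the
regime of Theorem~\ref{thm:leading}.
Finally, Theorem~\ref{thm:hard} concerns frustration of order $1/\kappa$.
It would be interesting to know whether separating $\eta^*_G\leq\varepsilon$
from $\eta^*_G\geq c\sqrt{\kappa\varepsilon}$ is hard for all much smaller
$\varepsilon$.

\appendix
\section{Additional Proofs}
\label{sec:proofs}

We give the four deferred proofs in order, recalling each statement first.

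\medskip
\noindent\textbf{Lemma~\ref{lem:realize} (Realization on simple graphs).}
A template of anisotropy at most $\kappa$ has realizations with
$\kappa_E\leq\kappa$ whose low eigenvalues and gap converge to those of the
template, truncated at $1$, and which satisfy~\eqref{eq:cloud}.

\begin{proof}
Consider two distinct vertices of $\mathcal I\times\{1,\dots,N\}$, in clouds
$i$ and $j$.
An \emph{option} for this pair is a template edge $f$, together with an
ordering $(v,u)$ of the pair such that $f$ runs from the cloud of $v$ to the
cloud of $u$.
The number $m_{ij}$ of options is the number of edges joining $i$ and $j$ if
$i\neq j$, and twice the number of loops if $i=j$.
If $m_{ij}>0$, choose one option uniformly, independently for all pairs, and
set:
\begin{equation}
  M_{vu}:=\frac{m_{ij}}N\,M_f,\qquad W_{vu}:=W_f .
\end{equation}
The resulting graph is simple and connected, and $\kappa_E\leq\kappa$.

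For $v\neq u$ in clouds $i,j$ we have $\E A_{vu}=(A_\T)_{ij}/N$, and
$\E D_v=D_i+O(1/N)$.
Each $D_v$ is a sum of $O(N)$ independent terms of size $O(1/N)$.
Hoeffding's inequality and a union bound show that $\max_v\norm{D_v-D_i}\to0$
in probability.
The blocks of $A-\E A$ are centred, of size $O(1/N)$, and independent up to
symmetry.
A closed walk of length four contributes to $\E\tr(A-\E A)^4$ only if it uses
each of its edges at least twice.
There are $O(N^3)$ such walks, so this expectation is $O(1/N)$.
Therefore, in probability:
\begin{equation}
\label{eq:operator}
  \norm{D-D_\T\otimes I_N}\to0,\qquad
  \norm{A-A_\T\otimes\tfrac1N\mathbf1\mathbf1^\top}\to0 .
\end{equation}
The same argument applies to the scalar weights $w^-_{vu}$.
Fix a sequence of outcomes for which all these limits hold.

Since $D_\T\succ0$, \eqref{eq:operator} gives (ii).
It also shows that $D^{-1/2}BD^{-1/2}$ is within $o(1)$ of
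$I-(D_\T^{-1/2}A_\T D_\T^{-1/2})\otimes\frac1N\mathbf1\mathbf1^\top$.
The spectrum of this matrix is that of the template together with copies of
$1$.
Weyl's inequality gives (i) for $\lambda_k$, and in the same way for $\mu$.
\end{proof}

\medskip
\noindent\textbf{Theorem~\ref{thm:full} (Polar rounding).}
$\eta_G\leq(1+2\kappa/\mu)\lambda_1$ and
$\nu_G\leq\theta(1+4\kappa/\mu)\Lambda_d$.
With the normalization $d^-_vI$, polar rounding gives
$\nu(g)\leq(1+4\kappa/\mu)\nu_G$.

We prove the three claims at once, by comparing the span of the eigenvectors
with the span of their rounding.
Let $k\in\{1,d\}$, with $c_1:=1$ and $c_d:=2$.
Let $Q$ be block diagonal with $D_v\preceq Q_v\preceq\kappa d^-_vI$.
Let $\ell_1,\dots,\ell_k$ be the smallest eigenvalues of $Q^{-1/2}BQ^{-1/2}$,
with sum $\ell$, and choose $X\in\R^{nd\times k}$ such that:
\begin{equation}
  X^\top QX=I_k,\qquad BX=QX\diag(\ell_1,\dots,\ell_k).
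\end{equation}
Write $X_v=g_vP_v$, with $P_v:=(X_v^\top X_v)^{1/2}$ and $g_v^\top g_v=I_k$.
Where $X_v$ is rank deficient, any such $g_v$ will do.

\begin{auxlemma}[Distance between the two spans]
\label{lem:spans}
With $S:=g^\top Qg$ and $Y:=XX^\top Qg$:
\begin{equation}
  \En(Y)\leq\norm S\,\ell,\qquad
  \norm{g-Y}_Q^2\leq\frac{c_k\kappa}\mu\norm S\,\ell,\qquad
  \En(g)\leq\Bigl(1+\frac{2c_k\kappa}\mu\Bigr)\norm S\,\ell .
\end{equation}
\end{auxlemma}

\begin{proof}
Multiplying $X_u$ on the left by $W_{vu}^\top$ does not change $P_u$.
So~\eqref{eq:lipschitz} gives
$\norm{P_v-P_u}_F^2\leq c_k\norm{X_v-W_{vu}^\top X_u}_F^2$.
By~\eqref{eq:poincare} and $\En(X)=\ell$:
\begin{equation}
  \norm{X-g\bar P}_Q^2\leq\kappa\sum_vd^-_v\norm{P_v-\bar P}_F^2
  \leq\frac{c_k\kappa\ell}\mu .
\end{equation}
The columns of $\hat g:=gS^{-1/2}$ are $Q$-orthonormal, so
$C:=X^\top Q\hat g$ has $\norm C\leq1$.
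The $Q$-orthogonal projection of $X$ on the column span of $g$ is
$\hat gC^\top$, and that of $\hat g$ on the column span of $X$ is $XC$.
Therefore:
\begin{equation}
  \norm{\hat g-XC}_Q^2=k-\norm C_F^2=\norm{X-\hat gC^\top}_Q^2
  \leq\norm{X-g\bar P}_Q^2 .
\end{equation}
Now $Y=XCS^{1/2}$, which gives
$\En(Y)=\norm{\diag(\ell_i)^{1/2}CS^{1/2}}_F^2\leq\norm S\ell$.
The second bound follows from $g-Y=(\hat g-XC)S^{1/2}$.
Finally $X^\top Q(g-Y)=0$, hence $X^\top B(g-Y)=0$ and
$\En(g)=\En(Y)+\En(g-Y)$.
The third bound follows from $B\preceq2Q$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:full}]
Take $Q=D$.
For $k=1$ we have $S=\Ma(g)$.
For $k=d$, \eqref{eq:degrees} gives
$\norm S\leq\sum_v\lambda_{\max}(D_v)\leq\theta\Ma(g)$.
Lemma~\ref{lem:spans} yields the two inequalities.

Next take $Q_v=\kappa d^-_vI$ and $k=d$; the scalar $\kappa$ does not affect
the polar factors.
Every group potential $h$ has $h^\top Qh=\kappa\vol^-I=S$.
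By the variational characterization of $\ell$, it follows that
$\En(h)\geq\norm S\ell$.
Hence $\En(g)\leq(1+4\kappa/\mu)\En(h)$, and $g$ and $h$ have the same mass.
\end{proof}

\medskip
\noindent\textbf{Theorem~\ref{thm:leading} (Leading constants).}
For fixed $\kappa$ and $d\geq2$, as $\mu$ and $\Lambda_k/\mu$ tend to zero,
the best coefficient of $\Lambda_k/\mu$ is $\alpha$ in the bound on $\eta_G$
($k=1$), and $\kappa\theta$ in the bound on $\nu_G$ ($k=d$).

The rounding keeps the directions in which the eigenvectors are not close to
zero, and fills in the others at random.

\begin{proof}
Optimality follows from Proposition~\ref{prop:clouds} with $\mu_0$ small.
For the upper bound, set $(\theta_1,\alpha_1):=(1,\alpha)$ and
$(\theta_d,\alpha_d):=(\theta,\kappa)$, and put
$\gamma:=\kappa\sqrt{2\Lambda_k/\mu}$.
Apply Lemma~\ref{lem:spans} with $Q=D$.
Since $\norm S\leq\theta_k\Ma(g)\leq\Ma(g)$ and $\norm S\leq\kappa\vol^-$:
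\begin{equation}
\label{eq:Y}
  \En(Y)\leq\theta_k\Lambda_k\Ma(g),\qquad
  \Ma(g-Y)\leq\gamma^2\min\bigl(\Ma(g)/\kappa,\ \vol^-\bigr).
\end{equation}
Fix $r\in(0,1/2)$, and suppose that $\gamma<r$.

\emph{Few singular values are small.}
Let $\sigma_v:=\sigma(Y_v)\in\R^k$.
All singular values of $g_v$ equal $1$, so~\eqref{eq:lipschitz}
and~\eqref{eq:Y} give
$\sum_vd^-_v\norm{\sigma_v-\mathbf1}^2\leq\gamma^2\vol^-$.
Each coordinate of the mean $\bar\sigma$ is therefore at least $1-\gamma$.
Let $n_v$ count the coordinates of $\sigma_v$ that are less than $r$.
By~\eqref{eq:poincare} and~\eqref{eq:lipschitz}:
\begin{equation}
\label{eq:few}
  (1-\gamma-r)^2\sum_vd^-_vn_v\leq\sum_vd^-_v\norm{\sigma_v-\bar\sigma}^2
  \leq\frac{\En(Y)}\mu .
\end{equation}

\emph{Truncation.}
Let $Z_v$ be obtained from $Y_v/r$ by truncating its singular values at $1$.
This is the nearest-point projection on the unit ball of the operator norm.
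It is $1$-Lipschitz in the Frobenius norm, commutes with left multiplication
by $O(d)$, and sends $g_v/r$ to $g_v$.
Comparing the weighted and the Euclidean norms costs a factor $\kappa$, so:
\begin{equation}
\label{eq:Z}
  \En(Z)\leq\frac\kappa{r^2}\En(Y),\qquad
  \Ma(Z-g)\leq\frac\kappa{r^2}\Ma(Y-g)\leq\frac{\gamma^2}{r^2}\Ma(g).
\end{equation}

\emph{Random completion.}
We choose independent admissible values $\xi_v$ with $\E\xi_v=Z_v$, taking
$\xi_v=Z_v$ when $n_v=0$.
For $k=d$, replace each singular value $z$ in an SVD of $Z_v$ by a random sign
of mean $z$.
For $k=1$, take the line through $Z_v$ parallel to a lowest eigenvector of
$D_v$.
It meets the sphere in two points on opposite sides of $Z_v$, and we choose
between them with mean $Z_v$.
In both cases $\E\norm{\xi_v-Z_v}_F^2=k-\norm{Z_v}_F^2\leq n_v$, so
by~\eqref{eq:degrees}:
\begin{equation}
  \E\norm{\xi_v-Z_v}_{D_v}^2\leq\alpha_kd^-_vn_v .
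\end{equation}
By independence,
$\E\,\En(\xi)=\En(Z)+\sum_v\E\norm{\xi_v-Z_v}_{D_v}^2$.
By convexity and~\eqref{eq:Z},
$\E\,\Ma(\xi)\geq\Ma(Z)\geq(1-\gamma/r)^2\Ma(g)$.
Combining these with~\eqref{eq:Y}--\eqref{eq:Z}, some outcome satisfies:
\begin{equation}
  \frac{\En(\xi)}{\Ma(\xi)}\leq\frac{\theta_k}{(1-\gamma/r)^2}
  \left(\frac{\kappa\mu}{r^2}+\frac{\alpha_k}{(1-\gamma-r)^2}\right)
  \frac{\Lambda_k}\mu .
\end{equation}
Choose first $r$ and then $\delta$ small.
As $\mu\leq\delta$ and $\gamma\leq\kappa\sqrt{2\delta}$, the coefficient of
$\Lambda_k/\mu$ is then at most $\theta_k\alpha_k+\varepsilon$.
\end{proof}

\medskip
\noindent\textbf{Theorem~\ref{thm:hard} (Hardness on expanders).}
For $d=2$ and rational $\kappa$ with $2/(\kappa+1)<c_0$, it is NP-hard to
distinguish $\nu_G\leq2/(\kappa+1)$ from $\eta^*_G\geq c_0$, with
$\mu\geq1/200$ and all radial factors of spectrum $\{1,1/\kappa\}$.

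\begin{proof}
Let $H$ be an instance of Theorem~\ref{thm:petrank}, with $m$ edges and no
isolated vertex.

\emph{Construction.}
Add a hub $h$.
For each edge $ab$ of $H$ add two new vertices $a',b'$, completing the edge to
a pentagon $h\to a'\to a\to b\to b'\to h$.
Call the resulting oriented graph $H'$.
The new vertices $a',b'$ have degree two, so every proper $3$-colouring of $H$
extends to $H'$.

Replace each arc $u\to v$ of $H'$ by two new vertices $z_1,z_2$, each adjacent
to $u$ and to $v$.
Let $y^\perp$ be the rotation of $y$ by a right angle.
The edge $uz_j$ has energy:
\begin{equation}
\label{eq:edge}
  \bigl(\ip{x_u}{e_j}-\ip{x_{z_j}}{n_+}\bigr)^2
  +\frac1\kappa\bigl(\ip{x_u}{e_j^\perp}-\ip{x_{z_j}}{n_+^\perp}\bigr)^2,
\end{equation}
and the edge $vz_j$ has the same energy with $x_v$ and $n_-$ in place of $x_u$
and $n_+$.
These are Bochner edges: $W^\top$ is the rotation taking $n_\pm$ to $e_j$, and
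$M$ has eigenvalue $1$ on $e_j$ and $1/\kappa$ on $e_j^\perp$.
We call the first term of~\eqref{eq:edge} the \emph{heavy} term.

The resulting simple graph $G$ is the union of $m$ edge-disjoint copies of one
graph $G_0$, the image of a pentagon.
It has $20$ edges, and all its vertices are within distance $5$ of $h$.

\emph{Spectral gap.}
All companion weights are equal.
For a scalar function $f$ and a vertex $v$ of $G_0$, Cauchy--Schwarz along a
shortest path bounds $(f_v-f_h)^2$ by $5$ times the Dirichlet energy of $f$ on
$G_0$.
The degrees of $G_0$ sum to $40$, so summing over the copies:
\begin{equation}
  \sum_v\deg(v)(f_v-f_h)^2\leq200\sum_{vu\in E}(f_v-f_u)^2 .
\end{equation}
Replacing $f_h$ by the weighted mean only lowers the left side, so
$\mu\geq1/200$.

\emph{The colourable case.}
Let $\chi:V(H')\to\mathbb Z/3\mathbb Z$ be a proper colouring, let $R$ be the
rotation by $2\pi/3$, and set $g_u:=R^{\chi(u)}$.
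On an arc $u\to v$, the unit vectors $g_u^\top e_j$ and $g_v^\top e_j$ have
inner product $-1/2=\ip{n_+}{n_-}$.
So there is $g_{z_j}\in O(2)$ with:
\begin{equation}
  g_{z_j}^\top n_+=g_u^\top e_j,\qquad g_{z_j}^\top n_-=g_v^\top e_j .
\end{equation}
All heavy terms vanish on both columns of $g$.
The remaining energy of an edge is $1/\kappa$ times the squared distance
between two unit vectors, hence at most $4/\kappa$.
Each edge has mass $2(1+1/\kappa)$, and so $\nu(g)\leq2/(\kappa+1)$.

\emph{A bound on one pentagon.}
Call $i\in\mathbb Z/3\mathbb Z$ a \emph{best colour} of a vertex $u$ if it
maximizes $\ip{x_u}{R^ix_h}$.
Among the maps from $V(G_0)$ to $\Sp^1\cup\{0\}$, let $\mathcal K$ be the set
of those for which one of the following holds:
\begin{enumerate}
\item[(i)] $x_h=0$, and $x$ is not identically zero;
\item[(ii)] $x_h\neq0$, and $a$ and $b$ have a best colour in common.
\end{enumerate}
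The set $\mathcal K$ is compact, because $0$ is isolated in $\Sp^1\cup\{0\}$
and having a given best colour is a closed condition.

Suppose that all heavy terms on $G_0$ vanish.
Lemma~\ref{lem:gadget} then applies to each arc of the pentagon.
If $x_h=0$, it forces $x=0$ on $G_0$.
If $x_h\neq0$, it forces $x_a=R^ix_h$ and $x_b=R^{i\pm1}x_h$ for some $i$, so
the best colours of $a$ and $b$ are unique and different.
Thus the sum of the heavy terms has no zero on $\mathcal K$.
Its minimum there is a constant $c_*>0$, which depends on neither $\kappa$ nor
$H$.

\emph{The far from colourable case.}
Let $x$ be a partial assignment on $G$.
Each copy of $G_0$ contributes at most $40$ to $\Ma(x)$.
If $x_h=0$, every copy with nonzero mass is of type (i), and so
$\eta(x)\geq c_*/40$.
If $x_h\neq0$, give each vertex of $H$ one of its best colours.
At least $\varepsilon_0m$ edges are monochromatic, and their copies are of
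type (ii).
Then $\En(x)\geq c_*\varepsilon_0m$, while $\Ma(x)\leq40m$.
In both cases $\eta(x)\geq c_0:=c_*\varepsilon_0/40$.

The construction takes polynomial time, so Theorem~\ref{thm:petrank}
completes the proof.
\end{proof}

\end{document}
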